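# Re-scale boosting interpolates noisy data at the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting (RBoosting) shrinks the current estimator before adding a new weak learner. It was designed to speed up numerical convergence, and its known generalization bounds require early stopping. We show that re-scaling can also remove the need to stop early. For least squares regression with $m$ samples and a large dictionary of $n$ independent Gaussian weak learners, we follow the training and generalization errors of RBoosting for $n^c$ iterations, which may be far more than $m$. The generalization error falls, rises to a constant fraction of the noise variance, and then falls back to the minimax rate for sparse targets, while the training error becomes negligible. No parameter is tuned. On the same data, boosting without re-scaling has an error of at least a constant fraction of the noise variance once it fits the sample. The main step is to prove that, in this range, RBoosting never selects an irrelevant weak learner twice.

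## I. Introduction

The test error of boosting often keeps improving after the sample has been fitted [11]. Wyner et al. [16] proposed that the late iterations average many different fits of the noise. Most of the theory avoids this regime and obtains consistency by stopping early [3], [5], [18].

Lin, Wang and Xu [8] introduced RBoosting, a relative of the relaxed greedy algorithm [2], which multiplies the estimator by $1-\alpha_k$ at iteration $k$. Up to logarithms, their generalization bound for least squares is $\|h\|_1^2/k+k/m$. It gives the rate $m^{-1/2}$ at $k\sim\sqrt m$ and says nothing for $k\ge m$. They left open whether re-scaling has an essential advantage over step-size control, and how $\alpha_k$ should be chosen (see also [17]).

The standard model for studying interpolation is sparse regression with $n\gg m$ independent Gaussian features and noise variance $\sigma^2$. There the evidence on greedy methods is discouraging. Very sparse interpolants generalize poorly [6], [9]. The minimum $\ell_1$-norm interpolant, often taken as a model of boosting, has error of order $\sigma^2/\log(n/m)$ [12], [15].

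Faster interpolants are known by other means. One can run the Lasso and then interpolate its residual with minimum $\ell_2$ norm [9]. Donhauser et al. [7] showed that the minimum $\ell_p$-norm interpolant is minimax up to logarithms for a one-sparse target when $n\asymp m^2$ and $p$ is tuned close to $1$; see [1] for more general designs. For the greedy iteration itself, Tiomoko [13] describes a fixed number of rounds.

In this paper we prove that a single deterministic run of RBoosting averages its own noise away. There are three contributions.

1. RBoosting does not select an irrelevant weak learner twice during $n^c$ iterations. This makes the mechanism of [16] rigorous for RBoosting in this model.
2. We compute the cost of fitting the noise, with its constant, as a function of the shrinkage degrees. The error has a double descent, in the sense of [4], in the iteration number.
3. After the second descent, RBoosting attains the minimax rate with no logarithmic loss and no knowledge of the noise level or the sparsity. Boosting with a fixed step-size factor is inconsistent once it fits the sample.

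Section II recalls the algorithm and Section III states the results. Sections IV–VI contain the proofs, and Section VII discusses their limits.

## II. Re-scale boosting

We observe i.i.d. samples $(X_i,Y_i)$, $1\le i\le m$, and put
$$Q(f)=\mathbf E(Y-f(X))^2,\qquad Q_m(f)=\frac1m\sum_{i=1}^m(Y_i-f(X_i))^2 .$$
The dictionary is $S=\{\pm g_1,\dots,\pm g_n\}$.

**Algorithm 1** (RBoosting [8]).

- *Step 1 (Initialization).* Fix shrinkage degrees $\alpha_k$, and set $f_0=0$ and $k=1$.
- *Step 2 (Projection of gradient).* Let $g_k^*\in S$ maximize $\sum_i(Y_i-f_{k-1}(X_i))g(X_i)$. Ties go to the smallest index.
- *Step 3 (Line search).* Let $\beta_k^*$ minimize $Q_m((1-\alpha_k)f_{k-1}+\beta g_k^*)$ over $\beta\in\mathbf R$, and set $f_k=(1-\alpha_k)f_{k-1}+\beta_k^*g_k^*$.
- *Step 4 (Iteration).* Increase $k$ and return to Step 2.

Boosting is the case $\alpha_k=0$. RSboosting has $\alpha_k=0$ and multiplies $\beta_k^*$ by a factor $\varrho\in(0,1]$.

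Unrolling Step 3 gives
$$f_k=\sum_{t=1}^k w_{t,k}\,\frac{\beta_t^*}{\alpha_t}\,g_t^*,\qquad w_{t,k}=\alpha_t\prod_{t<v\le k}(1-\alpha_v),\qquad \sum_t w_{t,k}\le1. \tag{1}$$
Re-scaling keeps erasing part of the fit, so the noise is fitted again and again, and (1) averages the results. The averaging helps only if the new fits use new weak learners. Nothing in the algorithm enforces this, and Step 2 might return forever to the learners that match the noise best.

## III. Theoretical behaviors of RBoosting

Throughout, $M\ge1$ is fixed and
$$\kappa=\frac{2\log n}{m}.$$

**Assumption 1.** The vector $(g_1(X),\dots,g_n(X))$ is standard Gaussian, and $Y=h(X)+\sigma\xi$ with $\sigma>0$ and an independent standard Gaussian $\xi$. Here $h=\sum_j\theta_jg_j$ and $\|h\|_1=\sum_j|\theta_j|\le M\sigma$.

This is the design of [7], [15]. It replaces the bounded dictionaries of [8].

**Assumption 2.** There is $\alpha_0\in[\kappa/M,\kappa]$ such that $0\le\alpha_k^{-1}-\alpha_{k-1}^{-1}\le1$ for all $k\ge1$.

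An example is the family $\alpha_k=2/(k+u)$ used in the experiments of [8], with $u=m/\log n$.

**Theorem 1.** *There is $c=c(M)>0$ with the following property. Let Assumptions 1 and 2 hold, and let*
$$2\le(\log n)^3\le m\le n^c. \tag{2}$$
*Then, with probability at least $1-n^{-c}$, no index $j$ with $|\theta_j|\le\sigma\sqrt\kappa/(200M)$ is selected twice in the first $n^c$ iterations.*

To describe the errors, put $\gamma_k=(1-\alpha_k)\alpha_{k-1}/\alpha_k\in[1-\kappa,1]$. Starting from $W_0=\kappa/\alpha_0$, $E_0=W_0^2$ and $V_0=0$, define
$$
\begin{aligned}
W_k&=(\gamma_k-\kappa)W_{k-1}+\kappa,\\
E_k&=(\gamma_k^2-\kappa)E_{k-1}+2\kappa W_{k-1},\\
V_k&=(1-\alpha_k)^2V_{k-1}+\alpha_k^2E_{k-1}/\kappa .
\end{aligned}\tag{3}
$$
By induction, $\frac12\le W_k\le M$ and $\frac13\le E_k\le2M^2$. Also $V_k=\kappa^{-1}\sum_tw_{t,k}^2E_{t-1}$. Finally, let
$$\Delta(h)=\sum_j\min\{\theta_j^2,\sigma^2\kappa\}.$$

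**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $c=c(M,\varepsilon)>0$ with the following property. Under Assumptions 1 and 2 and (2), with probability at least $1-n^{-c}$, simultaneously for all $c^{-1}\kappa^{-1/2}\le k\le n^c$,*
$$(1-\varepsilon)\sigma^2V_k\ \le\ Q(f_k)-Q(h)\ \le\ (1+\varepsilon)\sigma^2V_k+C\Delta(h), \tag{4}$$
$$1-\varepsilon\ \le\ \frac{Q_m(f_k)}{\sigma^2(\alpha_k/\kappa)^2E_k}\ \le\ 1+\varepsilon . \tag{5}$$
*The constant $C$ depends only on $M$.*

For $\alpha_k=1/(k+\kappa^{-1})$, the recursions give
$$V_k=\frac{2\kappa k-1+(1-\kappa)^k}{(1+\kappa k)^2},\qquad \Big(\frac{\alpha_k}{\kappa}\Big)^2E_k=\frac{2-(1-\kappa)^k}{(1+\kappa k)^2}.$$
The excess risk is therefore $O(\sigma^2\sqrt\kappa)$ at the usual stopping time $k\asymp\kappa^{-1/2}$. It rises to about $0.36\sigma^2$ near $k=1.5/\kappa$. It then decreases like $2\sigma^2/(\kappa k)$, up to the term $C\Delta(h)$.

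**Corollary 1.** *Take $\alpha_k=2/(k+m/\log n)$ and $\varepsilon=\frac12$ in Theorem 2, and let $m^2\le n^c$. With probability at least $1-n^{-c}$, for all $\kappa^{-2}\le k\le n^c$,*
$$Q_m(f_k)\le\frac{C\sigma^2}{(\kappa k)^2},\qquad Q(f_k)-Q(h)\le C\big(\Delta(h)+\sigma^2\kappa\big). \tag{6}$$
*If the iteration is continued from any such $f_k$ without re-scaling, it converges to an exact interpolant that also satisfies the second bound.*

The second bound in (6) is $O(s\sigma^2\log n/m)$ for $s$-sparse targets, $s\geq1$, and $O(\sigma^2\sqrt{\log n/m})$ on the whole ball $\|h\|_1\le M\sigma$. These are the minimax rates for sparse vectors and for $\ell_1$ balls [10].

For comparison we record an elementary bound in the spirit of [6], [9].

**Proposition 1.** *Under Assumption 1 and (2), with probability at least $1-n^{-c}$, every iterate $f$ of RSboosting with $Q_m(f)\le\sigma^2/4$ satisfies $Q(f)-Q(h)\ge\varrho\sigma^2/C$. This includes boosting, for which $\varrho=1$.*

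## IV. Proof of Theorem 1

If each iteration had its own independent dictionary, as in [14], the recursions (3) would be easy to derive. Here one dictionary is reused, and each selection is biased by all the earlier ones. We regard the unselected learners as random points in $\mathbf R^m$, from which each iteration sweeps away a polyhedron. The accumulated bias is an integral over the swept region, and the divergence theorem shows that almost all of it cancels. After fixing notation, we prove four lemmas.

### A. Notation

By homogeneity we take $\sigma=1$. The constants $C$, and those in $O(\cdot)$, depend only on $M$. We fix a small $\delta>0$ and put
$$\eta=\delta^2,\qquad \ell=\lfloor\delta/\kappa\rfloor,\qquad K=\lfloor n^c\rfloor .$$
We then choose $c$ so small that (2) forces $m$ to be large and
$$n^{\eta^2}\ge K^{100},\qquad\kappa^{1/4}\le\eta,\qquad\sqrt\kappa\log n\le2,\qquad\kappa^{-1}\le m\le K. \tag{7}$$

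The coefficients with $|\theta_j|<K^{-4}$ have squared Euclidean norm at most $MK^{-4}$. Deleting them changes the law of the sample by at most $(mMK^{-4})^{1/2}\le CK^{-3/2}$ in total variation. We may therefore assume that $B_0=\{j:\theta_j\ne0\}$ has at most $MK^4$ elements.

Let $G_j,y,e\in\mathbf R^m$ be the vectors of sample values of $g_j,Y,\xi$, divided by $\sqrt m$. Then $y=G\theta+e$, and $e,G_1,\dots,G_n$ are independent with law $\mu=N(0,I/m)$. Let $x_t=\pm G_{j_t}$ correspond to $g_t^*$. Let $R_t$ be $\kappa/\alpha_t$ times the residual vector of $f_t$, and let $\beta_t=\kappa\beta_t^*/\alpha_t$. Algorithm 1 becomes
$$
\begin{gathered}
R_0=W_0y,\qquad R_t=\gamma_tR_{t-1}+\kappa y-\beta_tx_t,\qquad\langle R_t,x_t\rangle=0,\\
\lambda_t:=\langle R_{t-1},x_t\rangle=\max_j|\langle R_{t-1},G_j\rangle| .
\end{gathered}\tag{8}
$$
For a prescribed index sequence, $R_t=Ay$, where $A$ is a rational function of $G$ that is nonzero when all columns coincide. So almost surely no $R_t$ vanishes. We write $\hat R_t=R_t/\|R_t\|$.

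Put $B_t=B_0\cup\{j_1,\dots,j_t\}$ and $J=\{j:|\theta_j|>\sqrt\kappa/(200M)\}$, so that $|J|\le C\kappa^{-1/2}\le\ell$. The *strong columns* are the vectors $\operatorname{sgn}(\theta_j)G_j$ with $j\in J$. Step $t$ is called

- *fresh* if $j_t\notin B_{t-1}$;
- *strong* if $x_t$ is a strong column;
- *regular* if $\lambda_t\le2\sqrt\kappa\|R_{t-1}\|$.

We shall prove that every step $t\le K$ is fresh or strong.

Let $\nu=2n\mu$, and let $\nu'$ be surface measure weighted by the density of $\nu$. A convex set is *remote* if it misses the ball
$$\Omega=\{x:\|x\|^2\le(1+\eta^2)\kappa\}.$$
A remote set is separated from $\Omega$ by a hyperplane, so its $\mu$-measure is at most $n^{-1-\eta^2}$. The same Gaussian tail bound shows that the $\nu$-integral of $1+\|x\|^4$ over it is at most $K^{-90}$. This also holds for the $\nu'$-integral if the set lies in a hyperplane. We call such integrals *negligible* and omit them. With all multiplicities and prefactors, they contribute $O(K^{-50})$ to any estimate below.

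For a unit vector $\omega$, let $H(\omega)=\{x:\langle x,\omega\rangle\ge(1-\eta^2)\sqrt\kappa\}$. Expanding the square shows that every point of $\Omega\cap H(\omega)$ is within $2\eta\sqrt\kappa$ of $\sqrt\kappa\,\omega$. Hence, for each fixed $b\in\mathbf R^m$,
$$|\langle x-\sqrt\kappa\,\omega,b\rangle|\le2\eta\sqrt\kappa\,\|b\| \tag{9}$$
holds on $H(\omega)$ outside two remote sets.

### B. Probabilistic estimates

**Lemma 1.** *With probability at least $1-K^{-2}$, the following hold.*

*(i) $\|e\|^2$ and all $\|G_j\|^2$ equal $1+O(\sqrt\kappa)$, and $\frac12\|b\|\le\|Gb\|\le2\|b\|$ for all $\ell$-sparse $b\in\mathbf R^n$.*

*(ii) Every half-space $H(\omega)$ contains one of the vectors $\pm G_j$.*

*(iii) $|\langle e,G_j\rangle|\le(1+C\eta)\sqrt\kappa$ for all $j$. Any two distinct vectors among $e$ and $G_j$, $j\in B_0$, have inner product $O(\eta\sqrt\kappa)$.*

*(iv) At each fresh step $t\le K$, (9) holds with $x=x_t$ and $\omega=\hat R_{t-1}$, for $b=e$, for $b=R_u$ with $u<t$, and for $b=G_j$ with $j\in B_{t-1}$.*

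*Proof.* Parts (i) and (iii) follow from the usual Gaussian tail and singular value bounds. The union bounds use $\binom n\ell\le\exp(\delta m/2)$ and (7).

For (ii), take an $(\eta^2\sqrt\kappa/4)$-net of the sphere with at most $\exp(m^2)$ points. For a fixed net point $\omega$, the probability that $\max_j|\langle G_j,\omega\rangle|<(1-\eta^2/2)\sqrt\kappa$ is at most $\exp(-n^{\eta^2/2})\le\exp(-m^3)$. A union bound and $\|G_j\|\le2$ give (ii).

For (iv), fix $j\notin B_0$ and run the algorithm without column $j$. This run is independent of $G_j$, and it agrees with the true run until $j$ is first selected. By (ii), a failure of (iv) at that moment puts $\pm G_j$ in one of $O(K^6)$ remote sets determined by the modified run. Summing over $j$ gives probability $O(K^6n^{-\eta^2})$. ∎

Define $\mathcal C_0=\mathbf R^m$ and
$$
\begin{gathered}
\mathcal C_t=\{x:|\langle R_{u-1},x\rangle|\le\lambda_u\text{ for all }u\le t\},\\
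D_t=\{x\in\mathcal C_{t-1}:\langle R_{t-1},x\rangle>\lambda_t\},\qquad N_t=\nu(D_t).
\end{gathered}
$$
Then $\mathcal C_{t-1}\setminus\mathcal C_t=D_t\cup(-D_t)$. Under Lemma 1(ii), $H(\hat R_{t-1})$ contains $x_t$ and the closure of $D_t$.

The next lemma compares sums over fresh steps with integrals over the sets $D_t$. Its proof adapts the likelihood ratio argument for stopping sets of Poisson processes [19]. All intervals are intervals of integers.

**Lemma 2.** *Outside an event of probability $K^{-2}$, Lemma 1(ii) implies that for every $I=(t_0,t_1]\subset[1,K]$,*
$$\Big|\sum_{t\in I\text{ fresh}}\varphi_t(x_t)-\sum_{t\in I}\int_{D_t}\varphi_t\,d\nu\Big|\le\sum_{t\in I}\int_{D_t}\varphi_t^2\,d\nu+\eta^2\log n. \tag{10}$$
*Here either $\varphi_t\equiv\eta$, or $\varphi_t(x)$ is the truncation to $[-1,1]$ of $\vartheta\langle R_{t-1},x\rangle\langle x,G_j\rangle$, where $j\in B_{t_0}$ and $\vartheta=\eta\kappa^{-1/2}\log n$. In particular,*
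$$\sum_{t\in I}N_t=\#\{t\in I\text{ fresh}\}+O(\eta|I|+\eta\kappa^{-1/2}). \tag{11}$$

*Proof.* Let $\mathcal F_t$ be generated by $e$, the indices $j_1,\dots,j_t$ and the columns with indices in $B_t$. Once these are fixed, the only condition on each remaining column is, up to a null set, that it lies in $\mathcal C_t$. Given $\mathcal F_t$, the $n_t=n-|B_t|$ remaining columns are therefore independent with law $\mu_t=\mu(\,\cdot\mid\mathcal C_t)$.

Fix $I$ and one choice of the functions, identifying $j$ by its rank in $B_{t_0}$. Each $\varphi_t$ is even and $\mathcal F_{t-1}$-measurable. Set it to zero outside $\pm H(\hat R_{t-1})$. Under Lemma 1(ii), this does not change (10). Conditioning $\prod_{i\notin B_{t-1}}\exp\varphi_t(G_i)$ on $\mathcal F_t$ and on $\mathcal F_{t-1}$ shows that
$$L_t=\exp\big(\mathbf 1_{t\text{ fresh}}\,\varphi_t(x_t)\big)\,\frac{\big(\int\exp\varphi_t\,d\mu_t\big)^{n_t}}{\big(\int\exp\varphi_t\,d\mu_{t-1}\big)^{n_{t-1}}}$$
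satisfies $\mathbf E(L_t\mid\mathcal F_{t-1})=1$. By Markov's inequality, $\prod_{t\in I}L_t\le K^{10}$ except with probability $K^{-10}$.

The support of $\varphi_t$ has $\mu$-measure at most $n^{-0.9}$, and $|B_t|\le K^5$. Under Lemma 1(ii) we also have $\mu(\mathcal C_t)\ge1-Kn^{-0.9}$. Hence
$$\log L_t=\mathbf 1_{t\text{ fresh}}\,\varphi_t(x_t)-\int_{D_t}(\exp\varphi_t-1)\,d\nu+O(n^{-1/2}).$$
Now use $\exp\varphi-1\le\varphi+\varphi^2$ for $|\varphi|\le1$, and repeat the argument with $-\varphi_t$. A union bound over the $O(K^7)$ choices proves (10). The case $\varphi_t\equiv\eta$ and (7) give (11). ∎

From now on we assume the conclusions of Lemmas 1 and 2, and the argument is deterministic.

### C. The size and direction of the residual

By Lemma 1(iv), a fresh step has $\lambda_t=(1+O(\eta))\sqrt\kappa\|R_{t-1}\|$, so it is regular. Parts (iii) and (iv) then give, for distinct $i,j\in B_K$,
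$$\langle G_i,G_j\rangle=O(\eta\sqrt\kappa),\qquad\langle y,G_j\rangle=\langle e,G_j\rangle+\theta_j\|G_j\|^2+O(\eta\sqrt\kappa). \tag{12}$$
The vector $R_t$ is the projection of $\gamma_tR_{t-1}+\kappa y$ onto $x_t^\perp$. By Lemma 1(ii), $\|R_t\|\le(1-\kappa/4)\|R_{t-1}\|+\kappa\|y\|$. Since $\|y\|\le C$, we obtain
$$\|R_t\|\le C,\qquad\beta_t=(1+O(\sqrt\kappa))\lambda_t+O(\kappa). \tag{13}$$

**Lemma 3.** *Suppose that each of the steps $1,\dots,T$ is fresh or strong, where $T\le K$. Then, for $t\le T$, the following hold.*

*(i) $\langle R_t,e\rangle=W_t+O(\eta)$, and $\min\{\lambda_t,\beta_t\}\ge\sqrt\kappa/4$ if $t\ge1$. An interval in $[1,T]$ of length at most $1/\kappa$ contains $O(\eta/\kappa)$ strong steps.*

*(ii) $\|R_t\|^2\ge E_t-C\eta$. If some step $u\le t+1$ is regular, then $\|R_t\|^2=E_t+O(\eta)$.*

*(iii) If $u\le t-\ell$ is regular, then $\langle\hat R_{t-1},\hat R_{u-1}\rangle\le1-\delta/C$.*

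*Proof.* (i) Let $\bar a$ be the sum of the strong columns, and let $q_t=\langle R_t,\bar a\rangle$. We have $\|\bar a\|\le C\kappa^{-1/4}$. By (12), $\langle y,\bar a\rangle=O(1)$. Also by (12), $\langle x_t,\bar a\rangle$ lies in $[\frac12,2]$ at strong steps and is $O(\eta)$ at fresh steps. For $I=(t_0,t_1]$ with $|I|\le1/\kappa$, summing (8) gives
$$\sum_{t\in I\text{ strong}}\beta_t\langle x_t,\bar a\rangle=q_{t_0}-q_{t_1}-\sum_{t\in I}(1-\gamma_t)q_{t-1}-\sum_{t\in I\text{ fresh}}\beta_t\langle x_t,\bar a\rangle+O(1). \tag{14}$$
The right side is $O(\kappa^{-1/4}+\eta\kappa^{-1/2})$. By (13), $\sum_{t\in I\text{ strong}}\lambda_t\le C\eta\kappa^{-1/2}$.

Let $b=e$, or let $b=R_{u-1}$ with $u\le t$ regular. Then $|\langle b,G_j\rangle|\le C\sqrt\kappa$ for all $j$, so $\langle y,b\rangle=\langle e,b\rangle+O(\sqrt\kappa)$. At a fresh step, Lemma 1(iv) gives $\beta_t\langle x_t,b\rangle=\kappa\langle R_{t-1},b\rangle+O(\eta\kappa)$. At a strong step, both $\beta_t\langle x_t,b\rangle$ and $\kappa\langle R_{t-1},b\rangle$ are $O(\sqrt\kappa\lambda_t+\eta\kappa)$. Thus
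$$\langle R_t,b\rangle=(\gamma_t-\kappa)\langle R_{t-1},b\rangle+\kappa\langle e,b\rangle+O\big(\eta\kappa+\sqrt\kappa\lambda_t\mathbf 1_{t\text{ strong}}\big). \tag{15}$$
The errors sum to $O(\eta)$ over any $1/\kappa$ consecutive steps, and each later step multiplies them by at most $1-\kappa$. Taking $b=e$ gives $\langle R_t,e\rangle=W_t+O(\eta)$. Hence $\|R_t\|\ge\frac13$, which gives the lower bounds on $\lambda_t$ and $\beta_t$. The count of strong steps follows from the bound on the sum of their $\lambda_t$.

(ii) Let $P$ be the projection onto the span of the strong columns. By Lemma 1(i),
$$\|Pb\|\le C\kappa^{-1/4}\max_{j\in J}|\langle b,G_j\rangle|\quad\text{for all }b.$$
So $\|PR_{t-1}\|\le C\kappa^{1/4}$ at regular steps, $\|Px_t\|\le C\eta\kappa^{1/4}$ at fresh steps, and $\|Pe\|\le C\eta$. By (12), $\|\sum_{j\notin J}\theta_jG_j\|^2\le C\sqrt\kappa$. Therefore $\|y-Py-e\|\le C\eta$.

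Put $R_t^\circ=R_t-PR_t$. At a fresh step, projecting (8) and expanding the square gives
$$\|R_t^\circ\|^2=(\gamma_t^2-\kappa)\|R_{t-1}^\circ\|^2+2\kappa W_{t-1}+O(\eta\kappa).$$
At a strong step $Px_t=x_t$, so the same identity holds with error $O(\kappa)$. By (i), $\|R_t^\circ\|^2=E_t+O(\eta)$.

Now let $u\le t+1$ be the last regular step, so that $\|PR_{u-1}\|\le C\eta$. If $u\le t$, step $u$ moves $R$ by $O(\sqrt\kappa)$. Steps $u+1,\dots,t$ are strong, so there are $O(\eta/\kappa)$ of them, and each increases $\|PR\|$ by at most $\kappa\|y\|$. Hence $\|PR_t\|\le C\eta$, which proves (ii).

(iii) Put $t_1=t-1$, $t_0=t_1-\ell$ and $\Gamma=\sum_{t_0<v\le t_1}(1-\gamma_v+\kappa)\le2\delta$. Summing (15) with $b=R_{u-1}$ gives
$$\langle R_{t_1},b\rangle=\langle b',b\rangle+O(\delta^2),\qquad b'=(1-\Gamma)R_{t_0}+\kappa\ell e .$$
By (i), (ii) and (3),
$$\|b'\|^2=(1-2\Gamma)E_{t_0}+2\kappa\ell W_{t_0}+O(\delta^2)=\|R_{t_1}\|^2-\kappa\ell E_{t_0}+O(\delta^2).$$
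Since $\kappa\ell E_{t_0}\ge\delta/6$, the Cauchy–Schwarz inequality gives the claim. ∎

### D. The effect of fresh steps on an old column

Applied term by term, (9) bounds the left side of (16) below only by $O(\delta\eta)$. We need an accuracy of $\eta\sqrt\kappa$, and this requires cancellation between steps.

**Lemma 4.** *Under the hypothesis of Lemma 3, let $I=(t_0,t_1]\subset[1,T]$ with $|I|\le\ell$. There are weights $p_u\ge0$, $u\in I$, which vanish at irregular steps and satisfy $\sum_up_u=\kappa|I|+O(\eta)$, such that for every $j\in B_{t_0}$,*
$$\sum_{t\in I\text{ fresh}}\beta_t\langle x_t,G_j\rangle=\sum_{u\in I}p_u\langle R_{u-1},G_j\rangle+O(\eta\sqrt\kappa). \tag{16}$$
*In particular, the left side is $O(\delta\sqrt\kappa)$.*

*Proof.* For a polyhedron $D$ with outer normal $\mathbf n$ and an affine function $w$, the divergence theorem gives
$$\int_Dw(x)\,x\,d\nu=\frac1m\int_D\nabla w\,d\nu-\frac1m\int_{\partial D}w\,\mathbf n\,d\nu'. \tag{17}$$
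We first describe the faces of $D_t$ and then apply (17) three times.

*Step 1: the faces.* Let $F_u=\{x\in\operatorname{int}\mathcal C_{u-1}:\langle R_{u-1},x\rangle=\lambda_u\}$. Up to null sets, $\partial D_t$ consists of $F_t$, with outer normal $-\hat R_{t-1}$, and the sets $(\pm F_u)\cap D_t$ for $u<t$, with outer normals $\pm\hat R_{u-1}$.

If $u$ is irregular, then $D_u$, its faces and $\pm F_u$ are remote. If $(\pm F_u)\cap D_t$ meets $\Omega$, then $\|\hat R_{t-1}\mp\hat R_{u-1}\|\le4\eta$. This is impossible for $-F_u$, because both unit vectors have inner product at least $1/C$ with $e$. By Lemma 3(iii), it is also impossible for $F_u$ with regular $u\le t-\ell$.

So only regular $u$ and $t$ with $t-\ell<u<t$ matter. For these, put
$$\phi_u=\frac{\nu'(F_u)}{m\|R_{u-1}\|},\qquad\psi_{u,t}=\frac{\nu'(F_u\cap D_t)}{m\|R_{u-1}\|}.$$
We use the same formula for $\phi_u$ at every regular $u$, and set all other $\phi_u$ and $\psi_{u,t}$ to zero. The sets $D_t$ are disjoint, so $\sum_t\psi_{u,t}\le\phi_u$.

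*Step 2: bounds on the faces.* Fix a regular $t\in I$. Taking $w=1$ in (17) gives
$$\int_{D_t}x\,d\nu=\phi_tR_{t-1}-\sum_u\psi_{u,t}R_{u-1}.$$
By (9), this vector is within $2\eta\sqrt\kappa(N_t+1)$ of the line through $R_{t-1}$. The same is therefore true of
$$d=\sum_u\psi_{u,t}(R_{t-1}-R_{u-1})=\sum_{t-\ell<v<t}\Psi_v(R_v-R_{v-1}),\qquad\Psi_v=\sum_{u\le v}\psi_{u,t}.$$

Write $\sum_v\Psi_v\beta_vx_v=Gb$, where $b$ is $\ell$-sparse. Every step is fresh or strong, so each index occurs with only one sign. Hence
$$\|b\|_1=\sum_v\Psi_v\beta_v,\qquad\|b\|^2\ge\sum_v\Psi_v^2\beta_v^2.$$
By (8), Lemma 3(i) and the regularity of $t$, both $\|d+Gb\|$ and $|\langle Gb,\hat R_{t-1}\rangle|$ are at most $C\sqrt\kappa\|b\|_1\le C\sqrt\delta\|b\|$. Since $\|Gb\|\ge\|b\|/2$, we conclude that
$$\|b\|\le C\eta\sqrt\kappa(N_t+1).$$
As $\Psi_v$ is nondecreasing, this yields $\Psi_v\le C\eta(N_t+1)(t-v)^{-1/2}$. Take $v=t_0$ and sum over $t$, using (11) and summation by parts. The result is
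$$\sum_{t\in I}\sum_{u\le t_0}\psi_{u,t}\le C\eta\kappa^{-1/2}. \tag{18}$$

Next, let $\lambda_t^*$ be the maximum of $\langle R_{t-1},x\rangle$ on $\mathcal C_{t-1}\cap\Omega$, attained at $x^*$. Form $d'$ and $b'$ in the same way as $d$ and $b$, using only those $u$ with $\lambda_u<\lambda_t^*$. Again no cancellation occurs, so $\|d'\|\le3\|b'\|\le3\|b\|$. Since $\langle R_{u-1},x^*\rangle\le\lambda_u$,
$$\sum_u\psi_{u,t}(\lambda_t^*-\lambda_u)_+\le\langle d',x^*\rangle\le C\eta\kappa(N_t+1).$$
Summing over $t$ gives
$$\sum_{t\in I}\sum_u\psi_{u,t}(\lambda_t^*-\lambda_u)_+\le C\eta. \tag{19}$$

*Step 3: the mean.* For regular $t$, take $w=\langle R_{t-1},x\rangle$ in (17). The part of $\mathcal C_{t-1}$ where $w>\lambda_t^*$ is remote. Therefore
$$\int_{D_t}\langle R_{t-1},x\rangle\,x\,d\nu=\Big(\frac{N_t}m+\lambda_t\phi_t\Big)R_{t-1}-\sum_u\tilde\psi_{u,t}R_{u-1},\qquad0\le\tilde\psi_{u,t}\le\lambda_t^*\psi_{u,t}.$$
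For regular $u\in I$, define
$$p_u=\frac{N_u}m+\lambda_u\phi_u-\sum_{t\in I}\min\{\tilde\psi_{u,t},\lambda_u\psi_{u,t}\}\ \ge\ \lambda_u\Big(\phi_u-\sum_{t\in I}\psi_{u,t}\Big)\ \ge\ 0. \tag{20}$$
By (18), (19) and $\lambda_t^*\le C\sqrt\kappa$,
$$\sum_{t\in I}\int_{D_t}\langle R_{t-1},x\rangle\,x\,d\nu=\sum_{u\in I}p_uR_{u-1}+\sum_{u\le t_1\text{ regular}}p_u'R_{u-1},\qquad\sum_u|p_u'|\le C\eta. \tag{21}$$

Take the inner product of (21) with $e$. By (9), (11) and Lemma 3(i), the left side becomes $\kappa|I|W_{t_0}+O(\delta^2)$. The right side becomes $\sum_up_u(W_{t_0}+O(\delta))+O(\eta)$. Since $\eta=\delta^2$, it follows that $\sum_up_u=\kappa|I|+O(\eta)$.

*Step 4: the fluctuations.* Take $w=\langle x,G_j\rangle$ in (17), take the inner product with $G_j$, and sum over $t\in I$. A face $F_u\cap D_t$ with $u,t\in I$ occurs twice with opposite normals, so it cancels. By (18) and (20), the remaining faces have total weight
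$$\sum_{u\in I}\Big(\phi_u-\sum_{t\in I}\psi_{u,t}\Big)+\sum_{t\in I}\sum_{u\le t_0}\psi_{u,t}\le C\kappa^{-1/2}.$$
On these faces, $|\langle x,G_j\rangle\langle R_{u-1},G_j\rangle|\le C\kappa$ outside remote sets. By (11) and (7),
$$\sum_{t\in I}\int_{D_t}\langle x,G_j\rangle^2d\nu\le\frac C{\kappa m}+C\sqrt\kappa\le\frac C{\log n}.$$

Now apply (10) with the second choice of $\varphi_t$. The truncation is inactive at the fresh $x_t$ and outside remote sets, because $C\vartheta\kappa\le C\eta<1$. Dividing by $\vartheta$ gives
$$\Big|\sum_{t\in I\text{ fresh}}\lambda_t\langle x_t,G_j\rangle-\sum_{t\in I}\int_{D_t}\langle R_{t-1},x\rangle\langle x,G_j\rangle\,d\nu\Big|\le\frac{C\vartheta\kappa}{\log n}+\frac{\eta^2\log n}\vartheta\le C\eta\sqrt\kappa .$$
By (12) and (13), replacing $\lambda_t$ with $\beta_t$ costs $O(\eta\sqrt\kappa)$. Finally, $|\langle R_{u-1},G_j\rangle|\le C\sqrt\kappa$ at regular steps, so (21) gives (16). ∎

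### E. Completion of the proof

Let $Z_0=0$ and $Z_t=(\gamma_t-\kappa)Z_{t-1}+\kappa$, so that $0\le Z_t\le\min\{1,W_t\}$. The sequence $U_t=E_t-\frac43Z_t^2$ satisfies
$$U_t=(\gamma_t^2-\kappa)U_{t-1}+\kappa\big(2W_{t-1}+\tfrac43Z_{t-1}^2-\tfrac83Z_{t-1}\big)+O(\kappa^2).$$
Since $2W_{t-1}\ge\frac43Z_{t-1}+\frac13$, the bracket is at least $\frac13(2Z_{t-1}-1)^2\ge0$. Hence $U_t\ge-C\kappa$. Together with $E_t\ge\frac13$, this gives
$$Z_t+0.02\le0.91\sqrt{E_t}. \tag{22}$$

We prove by induction on $t\le K$ that steps $1,\dots,t$ are fresh or strong, and that
$$\langle R_t,a\rangle\le\sqrt\kappa\,(Z_t+0.02) \tag{23}$$
for every $a=\pm G_j$, $j\in B_t$, that is not a strong column.

At $t=0$, (12) and Lemma 1(iii) give the stronger bound $\langle R_0,a\rangle\le0.01\sqrt\kappa$. Suppose that the assertion holds for all $t<T$. By Lemma 1(ii), Lemma 3(ii) and (22), $\lambda_T$ exceeds the right side of (23) at time $T-1$. So step $T$ is fresh or strong, and Lemmas 3 and 4 apply up to time $T$.

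We first sharpen the bound on strong steps. We have $q_0=O(1)$, and $q_t=O(1)$ after a fresh step because that step is regular. A strong step gives $q_t\le\max\{q_{t-1},0\}$, since $\beta_t\ge\sqrt\kappa/4$. Applying (23) to the negatives of the strong columns gives $q_t\ge-C$ for $t<T$. Also $|q_T-q_{T-1}|\le C$. Thus $|q_t|\le C$ for all $t\le T$.

By Lemma 4, the sum over fresh steps in (14) is $O(|J|\sqrt\kappa)=O(1)$ when $|I|\le\ell$. Consequently,
$$\sum_{t\in I\text{ strong}}\beta_t\le C\qquad\text{for }I\subset[1,T],\ |I|\le\ell. \tag{24}$$

Now suppose that (23) fails at time $T$ for $a=\pm G_j$, and put $z_t=\langle R_t,a\rangle/\sqrt\kappa$. Let $\tau$ be the last step up to $T$ that selected $j$. If there is none, then $j\in B_0$ and we set $\tau=0$. In both cases $z_\tau\le0.01$, because the line search resets $z$ to zero.

Put $t_0=\max\{\tau,T-\ell\}$. Since $a$ is not a strong column, (12) gives $\langle y,a\rangle\le1.01\sqrt\kappa$. We sum (8), using (16) for fresh steps and (12) and (24) for strong steps. For $t_0\le t\le T$, this yields
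$$z_T-z_t\le1.01\kappa(T-t)-\sum_{t<u\le T}(1-\gamma_u+p_u)z_{u-1}+C\eta, \tag{25}$$
where the weights $p_u$ are those of the interval $(t,T]$. The coefficients $1-\gamma_u+p_u$ are nonnegative and sum to at most $3\delta$.

Let $\underline z$ be the minimum of $z$ on $[t_0,T]$. By (25),
$$z_T-\underline z\le C\delta+3\delta\max\{-\underline z,0\}.$$
Since $z_T>0.02$, this excludes $\underline z<0$. Therefore $\underline z\ge Z_T+0.02-C\delta>0.01$, and so $t_0=T-\ell>\tau$.

Put $\Gamma=\sum_{t_0<u\le T}(1-\gamma_u+\kappa)\ge\kappa\ell$. Then (25) and the recursion for $Z$ give
$$
\begin{aligned}
z_T-z_{t_0}&\le1.01\kappa\ell-\Gamma(Z_T+0.02)+C\delta^2,\\
Z_T-Z_{t_0}&=\kappa\ell-\Gamma Z_T+O(\delta^2).
\end{aligned}
$$
Subtracting and using (23) at time $t_0$, we obtain
$$z_T-Z_T\le0.02-0.01\kappa\ell+C\delta^2<0.02,$$
which is a contradiction.

This completes the induction. Every step up to $K$ is fresh or strong, so no index outside $J$ is selected twice. The total failure probability is $O(K^{-3/2})$, which is at most $n^{-c}$. ∎

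## V. Proof of Theorem 2

We keep the notation and the event of Section IV, and take $\delta$ small in terms of $\varepsilon$ as well. Let $\hat\theta$ be the coefficient vector of $f_k$, so that $Q(f_k)-Q(h)=\|\hat\theta-\theta\|^2$. The initial deletion of tiny coefficients changes $\|\hat\theta-\theta\|$ by $O(K^{-2})$. This is harmless, because $V_k\ge\alpha_k^2\ge K^{-2}/C$.

Put $\ell'=\lceil\delta^{-1}\kappa^{-1/2}\rceil$. For small $c$ we have $k\ge\ell'$ and $2\ell'\le\ell$. By (24) and Lemma 3(i), an interval of length at most $\ell$ contains $O(\kappa^{-1/2})$ strong steps. Hence there is a last fresh step $v\le k$, and $k-v\le C\kappa^{-1/2}$. Lemma 3(ii) now gives $\|R_k\|^2=E_k+O(\eta)$, which is (5).

For (4), we split the coordinates into three groups. We write $w_t=w_{t,k}$ and note that $w_{t-1}=\gamma_tw_t$. So $w_t$ is nondecreasing and varies by a factor of at most $2$ over $\ell$ steps.

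*Indices outside $B_0$.* Each is selected at most once. By (1) and Lemma 3(ii),
$$\sum_{j\notin B_0}\hat\theta_j^2=\kappa^{-2}\sum_{t\le k\text{ fresh}}w_t^2\beta_t^2=\frac{1+O(\eta)}\kappa\sum_{t\le k\text{ fresh}}w_t^2E_{t-1}.$$
Partition $[1,k]$ into blocks with lengths between $\ell'$ and $2\ell'$. In each block the terms $w_t^2E_{t-1}$ are comparable, and the strong steps form a fraction $O(\delta)$ of the steps. The displayed quantity therefore equals $(1+O(\delta))V_k$.

*Indices in $B_0\setminus J$.* These are never selected, so they contribute at most $\Delta(h)$.

*Indices in $J$.* Fix $j\in J$. At time $v-1$ we have $|\langle R_{v-1},G_j\rangle|\le C\sqrt\kappa$. Each step $t\in[v,k]$ either resets this quantity to zero or increases it by at most $C\kappa+C\eta\sqrt\kappa\beta_t$. By (24), $\langle R_k,G_j\rangle=O(\sqrt\kappa)$. Since $\alpha_k\le\kappa$, it follows that
$$\langle y-G\hat\theta,G_j\rangle=O(\sqrt\kappa).$$

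Next, split $[1,k]$ into blocks of length $\ell$, the last possibly shorter. The maxima of $w_t$ over these blocks sum to at most $2/\ell+\kappa\le C\kappa/\delta$. Lemma 4 and summation by parts in each block give
$$\Big\langle\sum_{i\notin B_0}\hat\theta_iG_i,\ G_j\Big\rangle=\frac1\kappa\sum_{t\le k\text{ fresh}}w_t\beta_t\langle x_t,G_j\rangle=O(\sqrt\kappa).$$

By (12), we also have $\langle y-G_J\theta_J,G_j\rangle=O(\sqrt\kappa)$. These three estimates show that every entry of $G_J^\top G_J(\hat\theta_J-\theta_J)$ is $O(\sqrt\kappa)$. By Lemma 1(i),
$$\|\hat\theta_J-\theta_J\|^2\le C|J|\kappa\le C\Delta(h).$$

Adding the three contributions proves the upper bound in (4). The first contribution alone proves the lower bound. ∎

## VI. Proofs of Corollary 1 and Proposition 1

Again let $\sigma=1$. Consider steps without re-scaling, with factor $\varrho\in(0,1]$. Denote their residual vectors by $r_t$ and their step lengths by $s_t\ge0$. By Lemma 1(i) and (ii), the selected correlation is at least $\sqrt\kappa\|r_{t-1}\|/2$. Hence
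$$s_t\ge\tfrac14\varrho\sqrt\kappa\,\|r_{t-1}\|,\qquad\|r_{t-1}\|^2-\|r_t\|^2\ge\tfrac12s_t\sqrt\kappa\,\|r_{t-1}\|.$$
It follows that, for every $L$,
$$\|r_t\|^2\le(1-\varrho\kappa/8)\|r_{t-1}\|^2,\qquad\sum_{t>L}s_t\le4\kappa^{-1/2}\|r_L\|. \tag{26}$$

*Proof of Corollary 1.* Since $w_{t,k}\le\alpha_k\le2/k$ and $\sum_tw_{t,k}\le1$, we have $V_k\le C/(\kappa k)\le C\kappa$. So (6) follows from Theorem 2.

By (26), the continued iteration converges to an interpolant. Its coefficients move by at most $4(Q_m(f_k)/\kappa)^{1/2}\le C\sqrt\kappa$ in $\ell_1$ norm, and hence in Euclidean norm. This preserves the second bound in (6). ∎

*Proof of Proposition 1.* We use only parts (i) and (ii) of Lemma 1 and the first claim of (iii). These do not involve $\theta$, so no coefficients need to be deleted.

By (26), there is $L\le C/(\varrho\kappa)$ with $\|r_L\|\le1/80$. Let $\hat\theta$ be the coefficient vector of an iterate whose residual $r$ satisfies $\|r\|\le\frac12$. Separating the indices chosen in the first $L$ steps from the others gives
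$$0.4\le\langle e,e-r\rangle=\langle e,G(\hat\theta-\theta)\rangle\le2\sqrt\kappa\,\|\hat\theta-\theta\|_1\le2\sqrt\kappa\big(\sqrt L\,\|\hat\theta-\theta\|+M\big)+0.1 .$$
Therefore $\|\hat\theta-\theta\|^2\ge1/(100\kappa L)\ge\varrho/C$. ∎

## VII. Conclusion and further discussions

Re-scaling has a statistical effect in addition to its numerical one. In a large Gaussian dictionary it moves the fit of the noise onto ever new weak learners, while the fit of the signal stays on the relevant ones. A single untuned run then fits the sample and attains the minimax rate. We end with two remarks.

**Remark 1.** Theorem 2 gives a criterion for choosing the shrinkage degree in this model. For $\alpha_k=A/(k+A/\kappa)$ with fixed $A\ge1$, the recursions (3) give
$$V_k\sim\frac{A^2}{2A-1}\cdot\frac m{k\log n}\qquad(\kappa k\to\infty),$$
so $A=1$ is best in this family. For a constant shrinkage degree allowed by Assumption 2, $V_k$ converges to a limit of order one. Within this assumption, the shrinkage degree must therefore decay for the excess risk to return to the minimax rate.

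**Remark 2.** The results have the following limits.

- The constant $c$ is small and has not been optimized, so $n$ must be at least a large power of $m$. We report no experiments at practical sizes.
- The analysis of RBoosting stops at $k=n^c$ and does not identify its limit as $k\to\infty$ on a fixed sample.
- Assumption 2 excludes the choice $\alpha_k=3/(k+3)$ used in the theorems of [8].
- Proposition 1 does not give a constant lower bound for vanishing step sizes.
- Correlated dictionaries, trees and classification losses remain open.
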